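# The Computational Cost of Group-Sparse Transfer Learning of Word Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-sparse matrix factorization adapts pretrained embeddings $U\in\mathbb R^{d\times r}$ to a new domain in which only $s$ words change meaning. With unlimited computation, about $sr$ observations suffice, whatever $U$ is. We ask how many are needed in polynomial time. For every sufficiently incoherent $U$ and shifts of operator norm at most $b$, we give an estimator that needs
$$s\Big(r+\min\big\{s,\ b^2\|(U^\top U)^{-1}\|_F\big\}\Big)$$
observations, up to logarithmic factors. We prove a matching lower bound against low-degree polynomials, separately for each such $U$. We also give a reduction from planted clique. It shows that our error guarantee is optimal among all polynomial-time estimators, in a range that includes the onset of the computational gap whenever $r\ll\sqrt s$. Thus the spectrum of the pretrained embeddings has no effect on the statistical cost of transfer, but it determines the computational cost.

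## 1. Introduction

Good word embeddings take a great deal of text to train, and specialized domains rarely have that much. The usual remedy is to learn embeddings on a large general corpus (the *proxy data*) and adapt them on a small corpus from the target domain (the *gold data*).

Xu et al. (2021) proposed a model of why this works. The target embeddings are $V=U+\Delta$, where $U$ is pretrained and $\Delta$ has only $s$ nonzero rows. The gold data are noisy linear measurements of $VV^\top$. They showed that a group-sparse estimator needs an amount of gold data that is only logarithmic in the vocabulary size $d$. Their estimator is the global minimizer of a nonconvex program, and their analysis assumes a quadratic compatibility condition.

In linear regression, a sparse shift can be learned efficiently with the lasso (Bastani, 2020). Matrix factorization is different, because
$$VV^\top-UU^\top=(\Delta U^\top+U\Delta^\top)+\Delta\Delta^\top .$$
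The first term records how changed words interact with the pretrained vocabulary. It poses a sparse regression problem. The second records how changed words interact with each other. It poses a problem like sparse PCA, for which efficient algorithms are believed to need $s^2$ observations. So for which pretrained embeddings can the benefit of transfer be obtained in polynomial time?

We show that the answer is governed by one number,
$$h=b^2\,\|(U^\top U)^{-1}\|_F ,$$
where $b$ bounds $\|\Delta\|$. Up to logarithmic factors, the statistical cost of transfer is $sr$, and the polynomial-time cost is $s(r+\min\{s,h\})$. There is no gap when $h\le r$. When $h\ge s$, the cost is as large as with no pretrained signal at all.

The appearance of the Frobenius norm has two consequences. The large singular values of $U$ play no role, so the cost involves no condition number. Also, when all singular values of $U$ are equal, the shift can be $r^{1/4}$ times larger than $U$ itself before any gap appears.

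Our estimator grows a list of candidate domain words using three scores, and refits a low-rank correction after each step. It needs no compatibility condition, search radius or initialization. Our lower bounds apply to each incoherent $U$ individually, and Section 5 states the range each one covers.

**Related work.** The extended version of Xu et al. (2021) derives quadratic compatibility from restricted strong convexity. It also shows that local minima are accurate under a condition on the loss in the style of Loh & Wainwright (2015). Our lower bounds indicate that no such argument can give the optimal statistical error efficiently for all shifts. Other work on low-rank transfer assumes shared subspaces rather than shared rows (Jalan et al., 2025; Chen et al., 2026).

When $U=0$, our problem becomes recovery of a jointly sparse and low-rank matrix (Foucart et al., 2020). In rank one, Chen et al. (2023) solve it with $O(s^2\log d)$ measurements. Closest in spirit is Cosse (2023), who shows that a linear term can break this bottleneck in recovering a single sparse vector from quadratic measurements. To our knowledge, the threshold has not previously been determined as a function of the rank and spectrum of $U$.

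We use several existing techniques. Our estimator draws on greedy support selection (Needell & Tropp, 2009), singular value projection (Jain et al., 2010) and diagonal thresholding (Johnstone & Lu, 2009). Our reduction follows the program of Berthet & Rigollet (2013), with the rejection kernels and Gaussian cloning of Ma & Wu (2015) and Brennan et al. (2018). The low-degree method is surveyed by Kunisky et al. (2019). The prior we use with it is modeled on least favorable priors for testing in ellipsoids (Ingster & Suslina, 2003).

## 2. Problem Formulation

**Notation.** For a matrix $Z$, we write $Z^j$ for row $j$, $Z^I$ for the rows in a set $I$, $\|Z\|$ for the operator norm, and $\operatorname{col}(Z)$ for the column space. A *standard Gaussian* matrix has i.i.d. $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between lines, and $d$ exceeds an absolute constant. Running times count real arithmetic operations, with exact eigendecompositions and Gaussian sampling.

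**Group sparse structure.** We are given $U\in\mathbb R^{d\times r}$, with singular values $0<a_1\le\dots\le a_r$ in *increasing* order. Let $\mathcal C(s,b)$ be the set of $\Delta\in\mathbb R^{d\times r}$ with at most $s$ nonzero rows and $\|\Delta\|\le b$. For an unknown $\Delta\in\mathcal C(s,b)$ with row support $J$, put
$$V=U+\Delta,\qquad \Theta_p=UU^\top,\qquad \Theta_g=VV^\top,\qquad M=VV^\top-UU^\top .$$
We also define
$$\gamma=\|(U^\top U)^{-1}\|_F=\Big(\sum_l a_l^{-4}\Big)^{1/2},\qquad h=b^2\gamma,\qquad \rho=b/a_1 ,$$
so that $\rho^2\le h\le\sqrt r\rho^2$.

**Matrix sensing.** Let $\tau^2=\sigma^2/n$. We treat both designs used by Xu et al. (2021), with Gaussian noise.

- In the *Gaussian design*, we observe $A_i$ and $X_i=\langle A_i,\Theta_g\rangle+\epsilon_i$ for $i\in[n]$. The $A_i$ are standard Gaussian, $\epsilon_i\sim N(0,\sigma^2)$, and all are independent.
- In the *entrywise design*, we observe $Y=\Theta_g+\tau W$ with $W$ standard Gaussian. Here $n$ enters only through $\tau$, so lower bounds required of $n$ are no restriction.

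**Transfer learning.** We summarize an estimator by one number, which bounds both its sample size and its error.

**Definition 1.** *An estimator $\widehat\Theta$, which may depend on $U,s,b,\sigma$, has cost $N\ge1$ if for all $\Delta\in\mathcal C(s,b)$, $\sigma\ge0$ and $n\ge N$, with probability at least $0.9$,*
$$\|\widehat\Theta-\Theta_g\|_F^2\le N\tau^2+d^{-10}\|\Theta_g-\Theta_p\|_F^2 .$$

The last term allows an iterative method to stop after $O(\log d)$ rounds.

## 3. Exhaustive Estimator

We first ignore computation. The *exhaustive estimator* minimizes the squared residuals over $\Delta\in\mathcal C(s,b)$.

**Theorem 1.** *In either design and for every $U$, the exhaustive estimator has cost at most $Cs(r+\log d)$. If $b>0$, $s\ge C$ and $d\ge r+s$, then every estimator has cost at least $csr$.*

We give the proof, which is standard, in Appendix B. Neither bound depends on $b$ or on the spectrum of $U$.

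## 4. Efficient Group Sparse Transfer Learning

### 4.1. Estimation Procedure

For $T\subset[d]$, let $\Pi_T$ be the orthogonal projector onto $\operatorname{col}(U)+\operatorname{span}\{e_j:j\in T\}$. Fix a number of rounds $L$, and let $m=\lfloor n/L\rfloor$ and $\bar r=2\min\{r,s\}$. Start from $T_0=\emptyset$ and $M_0=0$, and write $\Theta_t=\Theta_p+M_t$. Round $t\in[L]$ has three steps.

**Step 1: gradient.** In the Gaussian design, take $m$ unused observations and set
$$z_i=X_i-\langle A_i,\Theta_{t-1}\rangle,\qquad G=\frac1m\sum_i z_iA_i,\qquad \nu=\frac{\|z\|}{m}.$$
In the entrywise design, set $G=Y_t-\Theta_{t-1}$ and $\nu=\tau\sqrt L$. Here $Y_t=Y+\tau\sqrt L\,(W_t-\frac1L\sum_l W_l)$ for independent standard Gaussian $W_1,\dots,W_L$. The $Y_t$ are independent, with mean $\Theta_g$ and entrywise variance $L\tau^2$.

**Step 2: selection.** Let $P=I-\Pi_{T_{t-1}}$. Let the columns of $H$ be an orthonormal basis of $\operatorname{col}(U)+\operatorname{col}(M_{t-1})$. Let $U_\circ$ be $U$ with the rows in $T_{t-1}$ set to zero, and put $K=U_\circ(U_\circ^\top U_\circ)^{-1}$. For each $j\notin T_{t-1}$, compute
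$$
\begin{aligned}
\text{the gradient score}\quad&\|(PGH)^j\|^2-\nu^2P_{jj}\|H\|_F^2,\\
\text{the displacement score}\quad&\|(PGK)^j\|^2-\nu^2P_{jj}\|K\|_F^2,\\
\text{the diagonal score}\quad&(PGP)_{jj}.
\end{aligned}
$$
Form $T_t$ by adding to $T_{t-1}$ the $s$ highest-scoring words under each score.

**Step 3: refit.** Let $M_t$ be the truncation of
$$\Pi_{T_t}\big(M_{t-1}+\tfrac12(G+G^\top)\big)\Pi_{T_t}$$
to its $\bar r$ eigenvalues of largest magnitude.

The output is $\widehat\Theta=\Theta_L$. The procedure runs in polynomial time. It does not use $b$, and in the Gaussian design it does not use $\sigma$.

The displacement score is a debiased version of the distance that Xu et al. (2021) use to rank domain words in their experiments. It also explains the role of $\gamma$. The row $(PGK)^j$ estimates $\Delta^j$, with noise covariance about $\nu^2(U^\top U)^{-1}$. The squared length of this noise has a known mean, which we subtract, and fluctuations of order $\nu^2\gamma$. So the words that we miss have total squared shift about $s\nu^2\gamma$, and their interactions with each other cause squared error about $sh\nu^2$.

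### 4.2. Spread Condition

We need the pretrained embeddings not to be concentrated on a few words. Let the columns of $Q$ be an orthonormal basis of $\operatorname{col}(U)$, and define
$$\theta=\max_{|I|\le 3sL}\|Q^I\|^2 .$$

**Definition 2.** *The spread condition is $\theta\cdot\max\{1,\min\{s,\rho^2\}\}\le c_0$, where $c_0$ is a small absolute constant.*

In particular, if $\theta s\le c_0$ then the condition holds for shifts of every size. We discuss it in Appendix A.

### 4.3. Main Result

We allow the model to hold only approximately, so that $U$ may itself be an estimate.

**Theorem 2.** *Let $\Theta_g=VV^\top+E$, where $V-U\in\mathcal C(s,b)$ and $E$ is any fixed symmetric matrix with $\|E\|_F\le\eta$. Let $L\ge\log_2d$, assume the spread condition, and suppose that*
$$n\ge C_0L^2\,s\,(r+\min\{s,h\})$$
*for a large absolute constant $C_0$. Put $\bar u=sL^2\tau^2+\eta^2$. Then in either design, with probability at least $1-d^{-9}$,*
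$$\|\widehat\Theta-\Theta_g\|_F^2\le C\Big(srL^2\tau^2+\eta^2+\bar u\min\{s,\,h,\,\gamma^2\bar u\}+2^{-L}\|\Theta_g-\Theta_p\|_F^2\Big).$$
*In particular, with $L=\lceil11\log_2d\rceil$ the estimator has cost at most $Cs(r+\min\{s,h\})\log^2d$.*

We give a proof in Appendix C. Table 1 compares the costs, with the gold-only entry taken from Candès & Plan (2011).

*Table 1. Cost, up to logarithmic factors.*

| Estimator | Gold data only | Exhaustive | Theorem 2 |
|---|---|---|---|
| Cost | $dr$ | $sr$ | $s(r+\min\{s,h\})$ |
| Polynomial time | yes | no | yes |

Theorem 2 also describes how the error falls as data accumulate. Take $\eta=0$ and $r<s\le h$, and ignore logarithms and the last term. The squared error bound is
$$
\begin{cases}
s^2\sigma^2/n, & n\le\sigma^2\gamma^2,\\
(s\gamma\sigma^2/n)^2, & \sigma^2\gamma^2\le n\le\sigma^2\gamma^2s/r,\\
sr\sigma^2/n, & n\ge\sigma^2\gamma^2s/r .
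\end{cases}\tag{1}
$$
So even for large shifts, the estimator reaches the statistical rate after a phase in which its squared error decays as $n^{-2}$.

### 4.4. Application to Estimated Embeddings

Suppose that the true embeddings are $U_p^*$ and $U_g^*=U_p^*+\Delta$. Suppose also that $U$ is fitted on independent proxy data, with $\|UU^\top-U_p^*U_p^{*\top}\|_F\le\varepsilon_p$. Write $\sigma_r(\cdot)$ for the smallest singular value. By Lemma 8, after rotating $U_p^*$ and $\Delta$ together we have $\|U-U_p^*\|_F\le1.1\,\varepsilon_p/\sigma_r(U_p^*)$. With $V=U+\Delta$,
$$E=(U_p^*U_p^{*\top}-UU^\top)+(U_p^*-U)\Delta^\top+\Delta(U_p^*-U)^\top .$$
Hence Theorem 2 applies with $\eta=(1+2.2\,b/\sigma_r(U_p^*))\,\varepsilon_p$.

To obtain embeddings, let $\widehat V\widehat V^\top$ be the nearest positive semidefinite matrix to $\widehat\Theta$ of rank at most $r$. By Lemma 8, the Frobenius distance from $\widehat V$ to a rotation of $U_g^*$ is at most $2.2\,\|\widehat\Theta-\Theta_g\|_F/\sigma_r(U_g^*)$.

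## 5. Computational Lower Bounds

In this section $E=0$ and $U$ is known exactly.

### 5.1. Reduction from Planted Clique

The planted clique conjecture concerns a clique of size at most $d^{1/2-\varepsilon}$ planted in a uniformly random graph on $d$ vertices. It states that no randomized polynomial-time algorithm detects the clique with constant advantage. Our reduction takes $U$ and $b$ as inputs, so we use the nonuniform form of the conjecture unless these can be generated efficiently.

**Theorem 3.** *Let $\theta\le c_0$, $s\ge C\log d$ and $1\le k\le\min\{r,cs\}$. Suppose that, in either design, a polynomial-time estimator has cost*
$$N\le\frac{cs}{\log d}\min\Big\{\frac{b^2\sqrt k}{a_k^2},\ \frac sk\Big\}.$$
*Then there is a randomized polynomial-time algorithm which, given a random graph on $d+2$ vertices with a planted clique of size $s+2$, finds a clique of that size with probability at least $0.8$.*

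**Corollary 1.** *Assume the planted clique conjecture. Let $\theta\le c_0$ and $d^{\varepsilon}\le s\le d^{1/2-\varepsilon}$. Then no polynomial-time estimator has, for all large $d$, cost below*
$$\frac{cs}{\log^{3/2}d}\Big(r+\min\{h,\ s/r\}+\min\{\rho^2,\ s\}\Big).$$

We give proofs in Appendix D. The cost in Theorem 2 is therefore optimal up to logarithms whenever $h\le s/r$. For $r\ll\sqrt s$, this places the onset of the gap at $h\approx r$. The cost is also optimal for every $h$ when $r$ is polylogarithmic, or more generally when $\gamma a_1^2$ is.

### 5.2. Low-Degree Polynomials

The reduction uses many noisy observations, and it can be loose when $r$ is large and $h>s/r$. The next result covers every rank, shift size and noise level, including $\sigma=0$. It is unconditional, but it concerns a restricted class of algorithms.

**Theorem 4.** *Consider the Gaussian design with $s\ge2$ and $\theta s\le1$, and put $\mu=b^2/2$. There is a prior on $\mathcal C(s,b)$, with $\|M\|_F=\mu$ always, that has the following property.*

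*Let $\mathbb P_1$ be the law of the data under this prior. Let $\mathbb P_0$ be the law with $\Delta=0$ and noise variance $\sigma^2+\mu^2$. If*
$$\delta:=\frac{CD(n+D)}{s\min\{s,h\}\,(1+\sigma^2/\mu^2)}\le\frac12,$$
*then every polynomial $f$ of degree at most $D$ in the data satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le\sqrt{2\delta\operatorname{Var}_0(f)} .$$

We give a proof in Appendix E. An estimate within $\mu/2$ of $\Theta_g$ distinguishes $\mathbb P_1$ from $\mathbb P_0$: it suffices to correlate $\langle A_i,\widehat\Theta-\Theta_p\rangle$ with $X_i-\langle A_i,\Theta_p\rangle$ on $C(1+\sigma^2/\mu^2)$ further observations. Theorem 4 says that polynomials of polylogarithmic degree fail at this easier task when $n\ll s\min\{s,h\}$. Together with Theorem 1, this matches the sample size in Theorem 2 for every $U$ with $\theta s\le c_0$.

The same polynomials fail for larger $n$ whenever $b^2\ll\min\{s\tau,s\gamma\tau^2\}$. This corresponds to squared error $\min\{s^2\tau^2,s^2\gamma^2\tau^4\}$, which matches the first two phases of (1).

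## 6. Conclusion

We have characterized the polynomial-time cost of group-sparse transfer in terms of the pretrained embeddings. The benefit identified by Xu et al. (2021) is available efficiently and in full when $b^2\|(U^\top U)^{-1}\|_F\lesssim r$. Beyond that point, the cost grows linearly in this quantity until it reaches $s^2$.

Our lower bounds need $s\le\sqrt d$. For nearly noiseless data, and for large rank with $h>s/r$, the matching bound holds against low-degree polynomials only. We have not treated co-occurrence counts or the GloVe objective.

## A. Discussion of Spread Condition

Some condition of this kind is needed. If $U$ were supported on $s/2$ rows, a large shift could erase it, and its spectrum would then be of no help.

Standard incoherence controls $\theta$, since $\theta\le3sL\max_j\|Q^j\|^2$. If $\operatorname{col}(U)$ is uniformly random and $r\le d/4$, write $Q=Z(Z^\top Z)^{-1/2}$ with $Z$ standard Gaussian. Lemma 6 and a union bound then give $\theta\le C(r+sL\log d)/d$ with high probability. So, up to logarithms, the condition holds whenever
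$$d\gtrsim(r+s)\max\{1,\min\{s,\rho^2\}\}.$$

We record the consequences used below. Since $\theta<1$, we have $3sL<d$. Also $\theta\ge s/d$, because the $s$ largest coordinates of a unit vector carry at least that much of its squared norm.

Let $|T|\le3sL$ and $P=I-\Pi_T$. Let $Q_\circ$ and $U_\circ$ be $Q$ and $U$ with the rows in $T$ set to zero. Then $Q_\circ^\top Q_\circ\succeq\frac12I$. The matrix $\widetilde Q=Q_\circ(Q_\circ^\top Q_\circ)^{-1/2}$ has orthonormal columns, and
$$\Pi_T=\sum_{j\in T}e_je_j^\top+\widetilde Q\widetilde Q^\top .$$
Hence, for $\Omega\subset T^c$ with $|\Omega|\le2s$, and for any $X$ supported on the rows in $\Omega$,
$$\|(X-PX)^\Omega\|_F\le2\theta\|X\|_F,\qquad \|X\|_F^2\le2\|PX\|_F^2. \tag{2}$$

For $K=U_\circ(U_\circ^\top U_\circ)^{-1}$, we have $K^\top K\preceq2(U^\top U)^{-1}$ and $K=\widetilde Q\widetilde Q^\top K$. So for the same $X$,
$$\|K\|^2\le\|K^\top K\|_F\le2\gamma,\qquad \|X^\top K\|\le2\sqrt\theta\,\|X\|/a_1. \tag{3}$$

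## B. Proof of Theorem 1

*Upper bound.* For $|I|\le2s$, let $\mathcal Z_I$ be the set of matrices $Z=\Pi_IZ\Pi_I$ with $\|Z\|_F=1$ and rank at most $2\bar r$. Let $\mathcal Z$ be the union of these sets. The matrix $M=\Delta V^\top+U\Delta^\top$ has rank at most $\bar r$, so the error $Z=\widehat\Theta-\Theta_g$ is a multiple of an element of $\mathcal Z$.

For standard Gaussian $W$, the supremum of $\langle W,\cdot\rangle$ over $\mathcal Z_I$ is 1-Lipschitz in $W$. Its mean is at most $\sqrt{2\bar r}\,\mathbb E\|\Pi_IW\Pi_I\|\le C\sqrt{sr}$. Gaussian concentration and a union bound over $I$ give
$$\omega:=\mathbb E\sup_{Z'\in\mathcal Z}\langle W,Z'\rangle\le C\sqrt{s(r+\log d)}.$$

In the Gaussian design, take $n\ge Cs(r+\log d)$. Given $\epsilon$, the matrix $\sum_i\epsilon_iA_i$ is distributed as $\|\epsilon\|W$. Lemma 7, optimality of $\widehat\Theta$ and Markov's inequality show that, with probability at least $0.9$,
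$$\frac n4\|Z\|_F^2\le\sum_i\langle A_i,Z\rangle^2\le2\Big\langle\sum_i\epsilon_iA_i,Z\Big\rangle\le C\sigma\sqrt n\,\omega\|Z\|_F .$$
So $\|Z\|_F\le C\tau\omega$. In the entrywise design, the same bound follows from $\|Z\|_F^2\le2\tau\langle W,Z\rangle$.

*Lower bound.* Choose $J$ of size $s$ so that $U^{J^c}$ has rank $r$. On matrices supported on $J$, the map $\Delta\mapsto\Delta U^\top+U\Delta^\top$ is injective, as its $J\times J^c$ block shows. Its image therefore contains $e^{csr}$ unit vectors at mutual distance at least $1/2$.

Scale their preimages by a sufficiently small $t>0$. The resulting shifts lie in $\mathcal C(s,b)$. Their matrices $M$ have norms $t+O(t^2)$ and mutual distances between $0.45t$ and $3t$. In both designs, the Kullback–Leibler divergence between two instances is $\|M-M'\|_F^2/(2\tau^2)$.

Take $\tau^2=Ct^2/(sr)$. By Fano's inequality, on some instance the error is at least $t/5$ with probability at least $1/2$. Hence $N\ge csr$. ∎

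## C. Proof of Theorem 2

Let $\Delta_t$ be $\Delta$ with the rows in $T_t$ set to zero. We track
$$x_t=\|VV^\top-\Theta_t\|_F^2=\|M-M_t\|_F^2,\qquad w_t=\|\Delta_t\|_F^2 .$$
Fix a round $t$ and condition on the earlier rounds. Write $T=T_{t-1}$ and
$$v=\frac{\sigma^2+\eta^2+x_{t-1}}m,\qquad u=\eta^2+sLv .$$
Let $R=\Theta_g-\Theta_{t-1}$ and $\bar R=R/\|R\|_F$. If $R=0$, let $\bar R$ be any symmetric matrix of unit norm. Constants below do not depend on $c_0$ or $C_0$.

**Lemma 1.** *We can write $G=\alpha\bar R+\nu W$ with $W$ standard Gaussian. With probability at least $1-d^{-10}$, we have $\nu^2\le Cv$ and $(\alpha-\|R\|_F)^2\le CLv$.*

*Proof.* In the entrywise design, $\alpha=\|R\|_F$ and $\nu^2=L\tau^2\le v$.

In the Gaussian design, write $A_i=g_i\bar R+A_i^\perp$ with $A_i^\perp\perp\bar R$. Then $z=\|R\|_F\,g+\epsilon$ is independent of the $A_i^\perp$. For an independent $\xi\sim N(0,1)$, the matrix
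$$W=\xi\bar R+\sum_i\frac{z_i}{\|z\|}A_i^\perp$$
is standard Gaussian. (If $\sigma=0$ and $R=0$, then $G=0$ and any $W$ will do.) The representation holds with
$$\alpha-\|R\|_F=\|R\|_F\Big(\frac{\|g\|^2}m-1\Big)+\frac{\langle\epsilon,g\rangle}m-\nu\xi .$$
The bounds follow from Lemma 5 and Gaussian tails, since $m\ge L\ge\log d$ and $\|R\|_F^2\le2x_{t-1}+2\eta^2$. ∎

Put $F=E+(\alpha-\|R\|_F)\bar R$, which is symmetric. On the event of Lemma 1,
$$G=(VV^\top-\Theta_{t-1})+F+\nu W,\qquad \|F\|_F^2\le C(\eta^2+Lv)\le Cu. \tag{4}$$
By construction $P\Theta_{t-1}=0$ and $PV=P\Delta_{t-1}$. Therefore
$$P(VV^\top-\Theta_{t-1})=P\Delta_{t-1}V^\top. \tag{5}$$

We need two more events, each of probability at least $1-d^{-10}$.

*Accuracy of the scores.* The matrices $P,H,K,\bar R$ are determined by earlier rounds. For $B\in\{H,K\}$, the row $(PWB)^j$ has law $N(0,P_{jj}B^\top B)$. By Lemma 5, Gaussian tails and a union bound, we have for all $j$ and both $B$
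$$
\begin{gathered}
\big|\|(PWB)^j\|^2-P_{jj}\|B\|_F^2\big|\le CL\|B^\top B\|_F,\qquad |(PWP)_{jj}|\le C\sqrt L,\\
|\langle(P\bar RB)^j,(PWB)^j\rangle|\le C\sqrt L\,\|B\|\,\|(P\bar RB)^j\| .
\end{gathered}
$$
Let $Y_B=\alpha P\bar RB=P\Delta_{t-1}V^\top B+PFB$. Expand the score built from $B$, apply the AM–GM inequality to the cross term, and use $\|B\|^2\le\|B^\top B\|_F$. This gives
$$\big|\text{score}_j-\|Y_B^j\|^2\big|\le\tfrac12\|Y_B^j\|^2+CLv\|B^\top B\|_F. \tag{6}$$
For the diagonal score, (4) and (5) give
$$\big|(PGP)_{jj}-\|(P\Delta_{t-1})^j\|^2\big|\le|(PFP)_{jj}|+C\sqrt{Lv}. \tag{7}$$

*Noise in the refit.* There are at most $d^{3s}$ possible sets $T_t$, and each $\Pi_{T_t}$ has rank at most $r+3sL$. By Lemma 6 and a union bound,
$$\|\Pi_{T_t}W\Pi_{T_t}\|^2\le C(r+sL). \tag{8}$$

Since $3L<d$, all three events hold in every round with probability at least $1-d^{-9}$. The rest of the proof is deterministic.

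**Lemma 2.** *Let $X$ be supported on the rows in $J\setminus T$, and let $Y=PX+Z$. Suppose that scores $(\zeta_j)_{j\notin T}$ satisfy*
$$\big|\zeta_j-\|Y^j\|^2\big|\le\tfrac12\|Y^j\|^2+\xi_j ,$$
*where $\xi_j\ge0$ and any $2s$ of the $\xi_j$ sum to at most $\Xi$. Let $I$ index the $s$ largest scores, and let $J'=J\setminus(T\cup I)$. Then*
$$\|X^{J'}\|_F^2\le48\theta^2\|X\|_F^2+12\|Z\|_F^2+6\Xi .$$

*Proof.* Since $|I|=s\ge|J\setminus T|$, there is a set $I'\subset I\setminus J$ with $|I'|=|J'|$. Every score in $I'$ is at least every score in $J'$. Summing gives
$$\|Y^{J'}\|_F^2\le3\|Y^{I'}\|_F^2+2\Xi .$$
Because $X^{I'}=0$,
$$
\begin{aligned}
\|X^{J'}\|_F&\le\|(Y-X)^{J'}\|_F+\sqrt3\,\|(Y-X)^{I'}\|_F+\sqrt{2\Xi}\\
&\le2\|(Y-X)^{I'\cup J'}\|_F+\sqrt{2\Xi}.
\end{aligned}
$$
By (2) with $\Omega=I\cup(J\setminus T)$, this is at most $4\theta\|X\|_F+2\|Z\|_F+\sqrt{2\Xi}$. Squaring gives the claim. ∎

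**The shift that remains unselected.** We claim that
$$w_t\le\tfrac1{64}w_{t-1}+C\min\{\gamma u,\sqrt{su}\}. \tag{9}$$

First apply Lemma 2 to the diagonal score, with $X=\Delta_{t-1}$ and $Z=0$. By (7) we may take $\Xi=\sqrt{2s}\,\|F\|_F+Cs\sqrt{Lv}\le C\sqrt{su}$. So, for an absolute constant $C_1$,
$$w_t\le48\theta^2w_{t-1}+C_1\sqrt{su}. \tag{10}$$

*Case (i): $\theta\|\Delta_{t-1}\|^2\le a_1^2/16$.* The matrix $K$ vanishes on the rows in $T$, so $V^\top K=I+\Delta_{t-1}^\top K$. By (3), the singular values of $V^\top K$ lie in $[\frac12,\frac32]$.

Apply Lemma 2 to the displacement score, with $X=\Delta_{t-1}V^\top K$ and $Z=PFK$. By (3), (4) and (6), both $\|Z\|_F^2$ and $\Xi$ are at most $C\gamma u$. Hence
$$w_t\le432\theta^2w_{t-1}+C\gamma u .$$
Together with (10), this proves (9).

*Case (ii): $\theta\|\Delta_{t-1}\|^2>a_1^2/16$.* Then $\theta\rho^2>1/16$, so the spread condition forces $\theta s\le c_0$. Using $a_1^2\ge1/\gamma$, we get
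$$w_{t-1}\ge\|\Delta_{t-1}\|^2>\frac{s}{16c_0\gamma}.$$
If $\sqrt{su}\le\gamma u$, then (10) already gives (9). Otherwise $\sqrt{su}<s/\gamma<16c_0w_{t-1}$. Then (10) gives $w_t\le w_{t-1}/64$ when $c_0$ is small. This proves (9).

Now define
$$\phi(w)=w\min\{b^2,w\},\qquad \psi(u)=u\min\{s,h,\gamma^2u\}.$$
Both functions are nondecreasing. Each satisfies $f(\lambda y)\le\max\{\lambda,\lambda^2\}f(y)$, and hence $f(y+y')\le4f(y)+4f(y')$. Moreover $\phi(\min\{\gamma u,\sqrt{su}\})\le\psi(u)$. So (9) implies
$$\phi(w_t)\le\tfrac1{16}\phi(w_{t-1})+C\psi(u). \tag{11}$$
The function $\phi$ controls the interactions among unselected words, because
$$\|\Delta_t^\top\Delta_t\|_F^2\le\|\Delta_t\|^2\,w_t\le\phi(w_t). \tag{12}$$

**The error caused by unselected words.** We split $\Delta_tV^\top$ into its parts along $H$ and orthogonal to $H$.

Apply Lemma 2 to the gradient score, with $X=\Delta_{t-1}V^\top H$ and $Z=PFH$. By (2) and (5), $\|X\|_F^2\le2x_{t-1}$. The matrix $H$ has at most $3r$ columns, so (4) and (6) give
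$$\|\Delta_tV^\top H\|_F^2\le96\theta^2x_{t-1}+C(\eta^2+srLv). \tag{13}$$

Next let $V_\perp=(I-HH^\top)V$. Since $(I-HH^\top)\Theta_{t-1}=0$,
$$V_\perp V_\perp^\top=(I-HH^\top)(VV^\top-\Theta_{t-1})(I-HH^\top).$$
Thus $\|V_\perp^\top V_\perp\|_F^2\le x_{t-1}$. By (12),
$$\|\Delta_tV_\perp^\top\|_F^2=\langle\Delta_t^\top\Delta_t,V_\perp^\top V_\perp\rangle\le\sqrt{\phi(w_t)\,x_{t-1}}\le\tfrac1{64}x_{t-1}+16\phi(w_t). \tag{14}$$
The left sides of (13) and (14) sum to $\|\Delta_tV^\top\|_F^2$.

**The refit.** Write $\Pi=\Pi_{T_t}$. By (4), $M_t$ is a best approximation of rank at most $\bar r$ to $\Pi M\Pi+Z$, where
$$Z=\Pi\big(F+\tfrac\nu2(W+W^\top)\big)\Pi .$$
The matrix $\Pi M\Pi$ also has rank at most $\bar r$. Hence $\|M_t-\Pi M\Pi\|_F^2\le2\langle M_t-\Pi M\Pi,Z\rangle$, and so
$$\|M_t-\Pi M\Pi\|_F\le2\|F\|_F+2\nu\sqrt{2\bar r}\,\|\Pi W\Pi\| .$$
By (4), (8) and $\bar r(r+sL)\le4srL$, the square of this is at most $C(\eta^2+srLv)$.

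Since $(I-\Pi)M=(I-\Pi)\Delta_tV^\top$, we also have
$$\|M-\Pi M\Pi\|_F^2\le2\|(I-\Pi)M\|_F^2\le2\|\Delta_tV^\top\|_F^2 .$$
The matrices $M-\Pi M\Pi$ and $\Pi M\Pi-M_t$ are orthogonal. Combining these bounds with (13) and (14),
$$x_t\le\tfrac1{16}x_{t-1}+32\phi(w_t)+C(\eta^2+srLv). \tag{15}$$

**Contraction.** Let $\Phi_t=x_t+32\phi(w_t)$. By (11) and (15),
$$\Phi_t\le\tfrac18\Phi_{t-1}+C\big(\eta^2+srLv+\psi(u)\big).$$
We have $\sigma^2/m\le2L\tau^2$ and $srL\le m$, so $u\le2\bar u+sLx_{t-1}/m$. It follows that
$$srLv+\psi(u)\le2srL^2\tau^2+\eta^2+16\psi(\bar u)+\frac{4sL(r+\min\{s,h\})}m\,x_{t-1}.$$
The last coefficient is at most $8/C_0$. For large $C_0$, we conclude that
$$\Phi_t\le\tfrac14\Phi_{t-1}+C\big(srL^2\tau^2+\eta^2+\psi(\bar u)\big). \tag{16}$$

It remains to bound $\Phi_0$. Let $P_0=I-QQ^\top$. The matrix $P_0MP_0=P_0\Delta\Delta^\top P_0$ has rank at most $s$. So by (2),
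$$\phi(w_0)\le\|\Delta\|_F^4\le4\big(\operatorname{tr}P_0MP_0\big)^2\le4sx_0 .$$
As $s\le2^L$, this gives $4^{-L}\Phi_0\le C2^{-L}x_0$. The theorem follows by iterating (16) and using
$$x_0\le2\|\Theta_g-\Theta_p\|_F^2+2\eta^2,\qquad \|\widehat\Theta-\Theta_g\|_F^2\le2x_L+2\eta^2. \qquad ∎$$

## D. Proofs of Theorem 3 & Corollary 1

The reduction moves each clique vertex in its own random direction. It then only has to hide the *marginal* law of each row, with that direction averaged out. This is what gains the factor $\sqrt k$. We use the following form of rejection kernel.

**Lemma 3.** *Let $\mathsf P$ be a law of pairs $(z,g)$, and let $\mathsf Q$ be a law of $z$. Let $\Lambda$ be the density of the $z$-marginal of $\mathsf P$ with respect to $\mathsf Q$, and suppose that $\mathsf P(\Lambda(z)>2)\le\delta$. There is a randomized map from a bit to a pair $(z,g)$ such that:*

- *on input 1, the pair has law $\mathsf P$;*
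- *on a uniformly random input, the law of $z$ is within total variation $\delta$ of $\mathsf Q$.*

*The map uses an expected $O(1)$ samples and evaluations of $\Lambda$.*

*Proof.* On input 1, sample from $\mathsf P$. On input 0, draw $z\sim\mathsf Q$ repeatedly, accept with probability $(1-\Lambda(z)/2)_+$, and output any fixed $g$. Each trial accepts with probability at least $1/2$.

Let $\delta'=\mathbb E_{\mathsf Q}(\Lambda-2)_+\le\delta$. On a uniform input, the density of $z$ is
$$\frac\Lambda2+\frac{(2-\Lambda)_+}{2(1+\delta')}\ge\frac1{1+\delta'},$$
which gives the total variation bound. ∎

Below we stop each rejection loop after $d$ trials, which adds negligible error.

*Proof of Theorem 3.* We run the following procedure for every pair of vertices $(o_1,o_2)$, and output any clique of size $s+2$ that is found. It suffices to analyze one pair inside the planted clique. Label the other vertices $[d]$, and condition on the set $S\subset[d]$ of remaining clique vertices.

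Let $q_l$ and $\varphi_l$ be left and right singular vectors of $U$, with $U\varphi_l=a_lq_l$. For a large constant $C_2$, set
$$\beta=\frac b{2\sqrt s},\qquad \tau_0^2=C_2\log d\cdot\max\{\sqrt k\,\beta^2a_k^2,\ \beta^4k^2\},\qquad \kappa^2=\beta^4s^2k .$$
The hypothesis on $N$ says that $N\tau_0^2/\kappa^2$ is at most a small constant.

**Rows.** Let $m_l=\sqrt6\,\beta a_l/\tau_0$ for $l\le k$. Under $\mathsf P$, let $g$ be uniform on $\{\pm1\}^k$, and let $z_l=g_l(m_l+\xi_l)$ with independent $\xi_l\sim N(0,1)$. Let $\mathsf Q=N(0,I_k)$. Then
$$\Lambda(z)=\prod_le^{-m_l^2/2}\cosh(m_lz_l).$$
Using $\log\cosh y\le y^2/2$, we have under $\mathsf P$
$$\log\Lambda\le\tfrac12\sum_lm_l^4+\sum_lm_l^3\xi_l+\tfrac12\sum_lm_l^2(\xi_l^2-1).$$
Since $(\sum_lm_l^4)^{1/2}\le6/(C_2\log d)$, Lemma 5 and Gaussian tails give $\mathsf P(\Lambda>2)\le d^{-3}$. For each $i\in[d]$, apply Lemma 3 to the indicator of the edge $\{i,o_1\}$. Call the output $(z_i,g_i)$, where $g_i\in\{\pm1\}^k$.

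**Pairs.** For $i\le j$, let $m_{ij}=\sqrt6\,\beta^2\langle g_i,g_j\rangle/\tau_0$. Then $m_{ij}^2\le6/(C_2\log d)$. So Lemma 3 applies to $N(m_{ij},1)$ and $N(0,1)$ with $\delta=d^{-3}$. Apply it to the edge $\{i,j\}$ if $i<j$, and to the edge $\{i,o_2\}$ if $i=j$.

Let $\Gamma\in\mathbb R^{d\times k}$ have rows $g_i$ for $i\in S$ and zero rows elsewhere. Define
$$\Delta=\beta\,\Gamma\,[\varphi_1,\dots,\varphi_k]^\top .$$
The edges we used are distinct, and those not inside the clique are independent fair bits. So up to total variation $O(1/d)$, the outputs given $\Gamma$ are independent Gaussians of unit variance. The row outputs have means $\sqrt6\,\beta a_l\Gamma_{il}/\tau_0$. The pair outputs have means $\sqrt6\,(\Delta\Delta^\top)_{ij}/\tau_0$.

By Lemma 6, with probability $1-o(1)$ the singular values of $\Gamma$ lie in $[\sqrt s/2,2\sqrt s]$. On this event:

- $\Delta\in\mathcal C(s,b)$ and $\|\Delta\Delta^\top\|_F\le4\kappa$.
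- Each row of $\Delta\Delta^\top$ indexed by $S$ has norm at least $\kappa/(2\sqrt s)$.
- $\|M\|_F^2\le C(\beta^2a_k^2sk+\kappa^2)\le Cs^2\tau_0^2$.

**The entrywise design.** A variable $y\sim N(a,1)$ splits into two independent $N(a/\sqrt2,1)$ variables $(y\pm\xi)/\sqrt2$, where $\xi\sim N(0,1)$ is fresh.

Split the row outputs into two $d\times k$ matrices $B_1,B_2$. With $Q_k=[q_1,\dots,q_k]$ and fresh standard Gaussian $W_1,W_2$, put
$$Z_j=B_jQ_k^\top+W_j(I-Q_kQ_k^\top),\qquad j=1,2 .$$
Split each pair output into the entries $(i,j)$ and $(j,i)$ of a matrix $Z_3$, keeping one copy when $i=j$.

Then $Z_1$ and $Z_2$ have mean $\sqrt3\,\Delta U^\top/\tau_0$, and $Z_3$ has mean $\sqrt3\,\Delta\Delta^\top/\tau_0$. Their noises are independent and standard Gaussian. Hence
$$Y_0:=\frac{\tau_0}{\sqrt3}(Z_1+Z_2^\top+Z_3)=M+\tau_0W .$$
Adding $\Theta_p$ and further noise gives an instance of the entrywise design with $\tau=2\tau_0$.

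**The Gaussian design.** Take $n=s^5$ and $\sigma=2\tau_0\sqrt n$, so that again $\tau=2\tau_0$. Note that $n\ge N$. Draw $y\sim N(0,\sigma^2I_n)$, and let $\hat y=y/\|y\|$ and $\lambda=\|y\|/\sigma^2$. With probability $1-o(1)$, we have $\lambda\tau_0\le1$. Using fresh standard Gaussian matrices $W',W_1',\dots,W_n'$, set
$$B=\lambda Y_0+\sqrt{1-\lambda^2\tau_0^2}\;W',\qquad A_i=W_i'+\hat y_i\Big(B-\sum_j\hat y_jW_j'\Big),$$
and let $X_i=y_i+\langle A_i,\Theta_p\rangle$. Given $y$, the $A_i$ are independent Gaussians with means $y_iM/\sigma^2$ and identity covariance.

Compare this law with the true one. They differ only in the pairs $(y_i/\sigma,\ \langle A_i,M\rangle/\|M\|_F)$. With $\chi=\|M\|_F/\sigma$, the true and simulated covariances of a pair are
$$\begin{pmatrix}1+\chi^2&\chi\\ \chi&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&\chi\\ \chi&1+\chi^2\end{pmatrix}.$$
The Kullback–Leibler divergence between these Gaussians is $\chi^4/2$. Over all observations it is $n\chi^4/2\le Cs^4/n=o(1)$. So the two laws are $o(1)$ apart in total variation.

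**Finding the clique.** Run the estimator. With probability at least $0.9-o(1)$,
$$\|\widehat\Theta-\Theta_g\|_F^2\le4N\tau_0^2+Cd^{-10}s^2\tau_0^2\le(\kappa/100)^2 .$$
With $P_0=I-QQ^\top$, we have $P_0\Theta_gP_0=P_0\Delta\Delta^\top P_0$. This is within $2\sqrt\theta\,\|\Delta\Delta^\top\|_F\le\kappa/100$ of $\Delta\Delta^\top$. Thus
$$\|P_0\widehat\Theta P_0-\Delta\Delta^\top\|_F\le\kappa/50 .$$

Let $\widehat S$ index the rows of $P_0\widehat\Theta P_0$ with norm at least $\kappa/(4\sqrt s)$. Each misclassified row contributes at least $\kappa^2/(16s)$ to the squared error. Hence $|\widehat S\,\triangle\,S|\le s/100$.

By Hoeffding's inequality, with probability $1-o(1)$ every vertex of $[d]\setminus S$ has at most $0.6s$ neighbors in $S$. Then $S$ is exactly the set of vertices in $[d]$ with at least $3s/4$ neighbors in $\widehat S$. ∎

*Proof of Corollary 1.* It suffices to obtain each of the three terms. The first is Theorem 1, and the third is Theorem 3 with $k=1$.

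If $r>cs$, the second term is at most a constant times the first. Otherwise, use
$$\gamma^2=\sum_la_l^{-4}\le(1+\log r)\max_k\frac k{a_k^4}.$$
The maximizing $k$ has $b^2\sqrt k/a_k^2\ge h/\sqrt{1+\log r}$ and $s/k\ge s/r$. Apply Theorem 3 with this $k$. ∎

## E. Proof of Theorem 4

Let $S$ be a uniformly random $s$-subset of $[d]$, and let $\zeta_1,\dots,\zeta_r$ be independent uniform signs. With singular vectors as in Appendix D, put
$$v=\frac{\mathbf 1_S}{\sqrt s},\qquad w=\sum_l\frac{\zeta_l}{\gamma a_l^2}\,\varphi_l,\qquad p=Uw=\sum_l\frac{\zeta_l}{\gamma a_l}\,q_l .$$
Both $v$ and $w$ are unit vectors. For $\Delta=\beta vw^\top$, we have
$$M=\beta(vp^\top+pv^\top)+\beta^2vv^\top .$$
At $\beta=b$, we have $\|M\|_F\ge\|P_0MP_0\|_F\ge b^2(1-\theta)\ge\mu$. Let $\beta=\beta(S,\zeta)\le b$ be the smallest positive value at which $\|M\|_F=\mu$. This defines the prior.

**Lemma 4.** *For independent draws $M,M'$ and every $k\ge1$,*
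$$\|\langle M,M'\rangle\|_{L^k}\le\frac{Ck^2\mu^2}{s\min\{s,h\}} .$$

*Proof.* Expanding and using $\beta,\beta'\le b$,
$$
\begin{aligned}
|\langle M,M'\rangle|\le{}&2b^2|\langle v,v'\rangle\langle p,p'\rangle|+2b^2|\langle v,p'\rangle\langle v',p\rangle|\\
&+2b^3\langle v,v'\rangle\big(|\langle v,p'\rangle|+|\langle v',p\rangle|\big)+b^4\langle v,v'\rangle^2 .
\end{aligned}
$$
We bound the three kinds of factor.

- Since $s/d\le\theta\le1/s$, the hypergeometric variable $|S\cap S'|$ has mean at most 1. Comparison with the binomial gives $\mathbb Ee^{|S\cap S'|}\le e^{e-1}$. Hence $\|\langle v,v'\rangle\|_{L^k}\le Ck/s$.
- The quantity $\langle p,p'\rangle$ is a weighted sum of independent signs, with variance $\gamma^{-4}\sum_la_l^{-4}=\gamma^{-2}$. By Khintchine's inequality, $\|\langle p,p'\rangle\|_{L^k}\le C\sqrt k/\gamma$.
- Given $v$, the quantity $\langle v,p'\rangle$ is also such a sum. Its variance is at most $\|Q^\top v\|^2/(\gamma^2a_1^2)\le1/(s\gamma)$. Hence $\|\langle v,p'\rangle\|_{L^k}\le C\sqrt{k/(s\gamma)}$.

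Hölder's inequality now gives
$$\|\langle M,M'\rangle\|_{L^k}\le Ck^2b^4\Big(\frac1{sh}+\frac1{s\sqrt{sh}}+\frac1{s^2}\Big),$$
which proves the lemma. ∎

*Proof of Theorem 4.* Define
$$y_i=\frac{X_i-\langle A_i,\Theta_p\rangle}{\sqrt{\sigma^2+\mu^2}},\qquad \bar M=\frac M{\sqrt{\sigma^2+\mu^2}} .$$
This change of variables is linear, so it preserves degrees. Under $\mathbb P_0$, all coordinates of $(A_i,y_i)_{i\le n}$ are independent $N(0,1)$. Products of normalized Hermite polynomials therefore form an orthonormal basis.

Under $\mathbb P_1$, condition on $M$. One observation $(A,y)$ is jointly Gaussian, with standard marginals and $\mathbb E[yA]=\bar M$. So for any matrix $Z$ and scalar $t$,
$$\mathbb E\exp\big(\langle A,Z\rangle-\tfrac12\|Z\|_F^2+ty-\tfrac12t^2\big)=\exp\big(t\langle Z,\bar M\rangle\big).$$
Write $\mathsf H_\alpha$ for the normalized Hermite polynomial with multi-index $\alpha$. Comparing coefficients gives
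$$\mathbb E\big[\mathsf H_\alpha(A)\,\mathsf H_j(y)\big]=\mathbf 1\{|\alpha|=j\}\sqrt{j!/\alpha!}\;\bar M^\alpha .$$
By the multinomial theorem,
$$\sum_{|\alpha|=j}\frac{j!}{\alpha!}\,\bar M^\alpha\bar M'^\alpha=\langle\bar M,\bar M'\rangle^j .$$

Now take products over the $n$ observations and average over the prior. Basis polynomials of odd degree have mean zero under $\mathbb P_1$. The squared means of those of degree $2k$ sum to
$$\binom{n+k-1}k\,\mathbb E\langle\bar M,\bar M'\rangle^k .$$
For $1\le k\le D$, Lemma 4 bounds this by
$$\Big(\frac{e(n+k)}k\cdot\frac{Ck^2}{s\min\{s,h\}(1+\sigma^2/\mu^2)}\Big)^k\le\delta^k .$$
Expanding $f$ in the basis and applying Cauchy–Schwarz,
$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0(f)\sum_{k=1}^D\delta^k\le2\delta\operatorname{Var}_0(f). \qquad ∎$$

## F. Useful Lemmas

**Lemma 5.** *If $\xi\sim N(0,\Sigma)$ and $y>0$, then with probability at least $1-2e^{-y}$,*
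$$\big|\|\xi\|^2-\operatorname{tr}\Sigma\big|\le2\|\Sigma\|_F\sqrt y+2\|\Sigma\|y .$$

*Proof.* See Lemma 1 of Laurent & Massart (2000). ∎

**Lemma 6.** *Let $p\ge q$. A $p\times q$ standard Gaussian matrix has expected operator norm at most $\sqrt p+\sqrt q$. With probability at least $1-2e^{-y^2/2}$, its singular values are within $\sqrt q+y$ of $\sqrt p$. If $q\le cp$, a $p\times q$ matrix of independent uniform signs has all singular values in $[\sqrt p/2,2\sqrt p]$ with probability at least $1-2e^{-cp}$.*

*Proof.* See Theorem 5.32, Corollary 5.35 and Theorem 5.39 of Vershynin (2012). ∎

**Lemma 7.** *Let $\mathcal Z$ be a set of matrices of unit Frobenius norm. Let $W,A_1,\dots,A_n$ be independent standard Gaussian matrices, and put $\omega=\mathbb E\sup_{Z\in\mathcal Z}\langle W,Z\rangle$. With probability at least $1-e^{-y^2/2}$,*
$$\inf_{Z\in\mathcal Z}\Big(\sum_i\langle A_i,Z\rangle^2\Big)^{1/2}\ge\sqrt{n-1}-\omega-y .$$

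*Proof.* See Gordon (1988). ∎

**Lemma 8.** *For $U_1,U_2\in\mathbb R^{d\times r}$ with $\sigma_r(U_2)>0$, there is an orthogonal matrix $O$ such that*
$$\|U_1-U_2O\|_F\le1.1\,\|U_1U_1^\top-U_2U_2^\top\|_F/\sigma_r(U_2).$$

*Proof.* See Lemma 6 of Ge et al. (2017). ∎
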